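\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem*{theo*}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem*{ex*}{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\cj}{{\mathbb J}}
\newcommand{\bF}{{\mathbf F}}
\newcommand{\bff}{{\mathbf f}}
\newcommand{\los}{{\mathcal L}^{OS}_d}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\e}{{\mathrm e}}
\newcommand{\KL}{\operatorname{KL}}

\title[Maximum entropy order statistics: a short proof]{A short proof of the maximum entropy theorem for order statistics with given marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Butucea, Delmas, Dutfoy and Fischer determined when an ordered random vector with prescribed one-dimensional marginals can have finite entropy, and found the unique distribution of maximal entropy. We give a short, self-contained proof of their theorem. The optimal distribution is that of a Markov chain, and the cumulative hazard of each of its transitions has mean one under every competing density. This yields an exact formula for the entropy of all competitors, from which the finiteness criterion, the maximal value and the uniqueness follow together. The tools are Tonelli's theorem, the product rule and the inequality $\log z\leq z-1$.
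\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A vector of order statistics is a random vector $X=(X_1,\ldots,X_d)$ such that $X_1\leq\cdots\leq X_d$ almost surely. Sorted samples are the classical example, see David and Nagaraja~\cite{DN}. One may instead prescribe the cumulative distribution function (cdf) $\bF_i$ of each $X_i$ and ask which joint distributions remain possible, as do Lebrun and Dutfoy~\cite{LD}. There is at least one exactly when $\bF=(\bF_i,1\leq i\leq d)$ satisfies:
\begin{equation}\label{eq:order}
\bF_{i-1}\geq \bF_i \quad\text{on $\R$, for } 2\leq i\leq d.
\end{equation}

Butucea, Delmas, Dutfoy and Fischer~\cite{BDDF} identified the one with the largest differential entropy. This entropy is $H(F)=-\int f\log f$ for a cdf $F$ with density $f$, and $H(F)=-\infty$ for a cdf without density. Their answer involves the quantity:
\[
\cj(\bF)=\sum_{i=2}^d\int_\R \bigl|\log\bigl(\bF_{i-1}(t)-\bF_i(t)\bigr)\bigr|\,\bF_i(dt)\in[0,+\infty].
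\]
The purpose of this note is to give a direct proof of their result, \cite[Theorem~5.4]{BDDF}, which appears below as Theorem~\ref{theo:main}.

\begin{theo*}[Butucea, Delmas, Dutfoy and Fischer]
Let $\bF_1,\ldots,\bF_d$ be cdf's on $\R$ satisfying \eqref{eq:order}, with entropies in $[-\infty,+\infty)$.
\begin{itemize}
\item If some $H(\bF_i)$ equals $-\infty$, or if $\cj(\bF)=+\infty$, then every vector of order statistics with marginals $\bF$ has entropy $-\infty$.
\item Otherwise, exactly one cdf $F_\bF$ maximizes $H$ among the cdf's of order statistics with marginals $\bF$. Its entropy is the finite number:
\[
H(F_\bF)=d-1+\sum_{i=1}^d H(\bF_i)-\cj(\bF),
\]
and its density is:
\begin{equation}\label{eq:fF}
f_\bF(x)=\bff_1(x_1)\prod_{i=2}^d \ell_i(x_i)\exp\Bigl(-\int_{x_{i-1}}^{x_i}\ell_i(s)\,ds\Bigr)\,\ind_{L^\bF}(x).
\end{equation}
Here $\bff_i$ is the density of $\bF_i$, $\ell_i=\bff_i/(\bF_{i-1}-\bF_i)$, and $L^\bF$ consists of the $x\in\R^d$ such that $x_{i-1}\leq x_i$ and $\bF_{i-1}>\bF_i$ on $(x_{i-1},x_i)$ for $2\leq i\leq d$.
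\end{itemize}
\end{theo*}

That the marginal entropies are defined and differ from $+\infty$ is left implicit in the arXiv version of \cite{BDDF}. Without this convention both assertions can fail. Remarks~\ref{rem:infinite} and~\ref{rem:relative} give counterexamples and prove what remains true.

\begin{ex*}
Let $\bF_i$ be the cdf of the $i$-th smallest of $d$ independent standard exponential variables. Then $\ell_i=d-i+1$ on $(0,+\infty)$, and \eqref{eq:fF} is the density $d!\,\e^{-x_1-\cdots-x_d}$ of the sorted sample. The integral of $\ell_i$ from $X_{i-1}$ to $X_i$ is the normalized spacing $(d-i+1)(X_i-X_{i-1})$. It has mean one for the sorted sample, hence, by linearity, for every vector with the same marginals. Our proof rests on the general form of this fact, see \eqref{eq:mean-one}.
\end{ex*}

The proof in \cite{BDDF}, the only one we know of for general $d$, passes from order statistics to their copulas, and then to symmetric copulas with a given multidiagonal, using results of Jaworski and Rychlik~\cite{JR}. The optimization theory of Borwein, Lewis and Nussbaum~\cite{BLN} and a closedness result of R\"uschendorf and Thomsen~\cite{RT} show that the optimizer has a product form, and a uniqueness theorem for such densities identifies it. The case $\cj(\bF)=+\infty$ is deduced separately from the earlier paper \cite{BDDFdiag}. For $d=2$, Arnold, Molchanov and Ziegel~\cite[Theorem~11]{AMZ} also proceed by reduction to \cite{BDDFdiag}. The work closest to ours is that of Di Marino and Louet~\cite[Section~5]{DML}, who meet the case $d=2$ in optimal transport. They construct the coupling of product form explicitly and then verify its optimality through the dual problem.

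We too construct the candidate and then verify it. The simplification comes from not writing $\int_{x_{i-1}}^{x_i}\ell_i$ as a difference of two unbounded functions of one variable, as the product form suggests. Left whole, this integral is non-negative, and Tonelli's theorem shows that it has mean one under every admissible density $f$. Hence:
\[
H(F)=d-1+\sum_{i=1}^d H(\bF_i)-\cj(\bF)-\KL(f\,\|\,f_\bF),
\]
with $\KL$ the Kullback--Leibler divergence, whether or not the terms are finite. This identity contains both parts of the theorem. No copulas, duality or approximation arguments are needed, and no result of the papers above is used.

Several ingredients are borrowed. Formula \eqref{eq:fF} is taken from \cite{BDDF}. The support statement in Lemma~\ref{lem:mean} and the computation of marginals in Lemma~\ref{lem:chain} have counterparts in both \cite{BDDF} and \cite{DML}. Certifying a maximum entropy density by showing that its logarithm has the same mean under all competitors is a classical method, see Csisz\'ar~\cite{Cs}. For $d=2$, the function $\ell_2$ is the hazard rate in the random truncation model, see Woodroofe~\cite{W}, and Keiding and Gill~\cite{KG} for a Markovian formulation. The link between this model and the present problem is pointed out in \cite{BDDFest}. Ordered pairs with a distribution of product form were also studied by Kellerer~\cite{K}.

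Section~\ref{sec:not} fixes the notations. Section~\ref{sec:lemmas} contains the two lemmas on which the proof is based, and Section~\ref{sec:main} derives the theorem from them. Two further results of \cite{BDDF}, which are not needed for the theorem, are recovered as corollaries and proved in Section~\ref{sec:proofs}. A list of symbols is given in Section~\ref{sec:overview}.

\section{Notations and definitions}\label{sec:not}

\subsection{Order statistics}
Throughout, $d\geq 2$ and $\bF$ is a $d$-tuple of cdf's satisfying \eqref{eq:order}. We write $\los(\bF)$ for the set of cdf's of order statistics with marginals $\bF$. For $2\leq i\leq d$, set:
\[
D_i=\bF_{i-1}-\bF_i\quad\text{and}\quad \Psi_i=\{t\in\R;\ D_i(t)>0\}.
\]

Suppose that each $\bF_i$ has a density $\bff_i$. Then $\Psi_i$ is open, so its connected components are at most countably many open intervals. Let $\ell_i=\bff_i/D_i$ on $\Psi_i$ and $\ell_i=0$ elsewhere. This function is integrable on compact subsets of $\Psi_i$. We define $\Lambda_i(s,t)=\int_s^t\ell_i$ for $s\leq t$, and:
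\[
k_i(s,t)=\begin{cases}
\ell_i(t)\,\e^{-\Lambda_i(s,t)} & \text{if $s<t$ and $[s,t]\subset\Psi_i$},\\
0&\text{otherwise}.
\end{cases}
\]
We work with the following version of $f_\bF$:
\begin{equation}\label{eq:chain}
f_\bF(x)=\bff_1(x_1)\prod_{i=2}^d k_i(x_{i-1},x_i),\qquad x\in\R^d.
\end{equation}
It agrees with \eqref{eq:fF} unless two coordinates of $x$ coincide or one of them is an endpoint of a component of some $\Psi_i$. So the two formulas agree almost everywhere (a.e.).

\subsection{Entropy}\label{sec:entropy}
Call a random variable with values in $[-\infty,+\infty)$ \emph{upper integrable} if its positive part is integrable. Such variables are stable under addition, and on them the expectation is additive, with values in $[-\infty,+\infty)$. If $X$ has cdf $F$ and density $f$, then $H(F)=\E[-\log f(X)]$, and the condition $H(F)\in[-\infty,+\infty)$ means that $-\log f(X)$ is upper integrable.

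We recall Gibbs' inequality with its proof. Let $g$ be another probability density and $Z=g(X)/f(X)$. Since $\log Z\leq Z-1$ and $\E[Z]\leq 1$, the variable $\log Z$ is upper integrable and:
\[
\KL(f\,\|\,g):=-\E[\log Z]\in[0,+\infty].
\]
If $\KL(f\,\|\,g)=0$, then the non-negative variable $Z-1-\log Z$ has mean zero, so $Z=1$ a.s. Thus $g=f$ a.e.\ on $\{f>0\}$, and then a.e., as both have integral one.

\section{Absolutely continuous order statistics with given marginals}\label{sec:lemmas}

Both lemmas of this section involve the following condition on $\bF$:
\begin{equation}\label{eq:cond}
\text{each $\bF_i$ has a density $\bff_i$, and }\int_{\Psi_i}\bff_i=1\text{ for }2\leq i\leq d.
\end{equation}

\begin{lem}\label{lem:mean}
Let $X$ be a vector of order statistics with marginals $\bF$ which has a density. Then \eqref{eq:cond} holds. Moreover, for $2\leq i\leq d$, a.s.\ $X_{i-1}<X_i$ and $[X_{i-1},X_i]\subset\Psi_i$, and:
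\begin{equation}\label{eq:mean-one}
\E\bigl[\Lambda_i(X_{i-1},X_i)\bigr]=1.
\end{equation}
\end{lem}

\begin{proof}
As $X$ has a density, so do its marginals, and a.s.\ $X_{i-1}<X_i$. For $t\in\R$, we have:
\begin{equation}\label{eq:cover}
\P(X_{i-1}\leq t\leq X_i)=\P(X_{i-1}\leq t)-\P(X_i<t)=D_i(t).
\end{equation}
The rationals outside $\Psi_i$ and the finite endpoints of the components of $\Psi_i$ form a countable set on which $D_i=0$. By \eqref{eq:cover}, the interval $[X_{i-1},X_i]$ a.s.\ avoids this set. It then contains a rational belonging to a component of $\Psi_i$, but no endpoint of that component, so it lies in $\Psi_i$. In particular $X_i\in\Psi_i$ a.s., which gives \eqref{eq:cond}. Finally, by Tonelli's theorem and \eqref{eq:cover}:
\[
\E\Bigl[\int_{X_{i-1}}^{X_i}\ell_i(t)\,dt\Bigr]=\int_\R\ell_i(t)D_i(t)\,dt=\int_{\Psi_i}\bff_i=1.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:chain}
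Under \eqref{eq:cond}, the function $f_\bF$ is the density of a cdf $F_\bF\in\los(\bF)$.
\end{lem}

\begin{proof}
Let $2\leq i\leq d$, let $(a,b)$ be a component of $\Psi_i$, and fix $t\in(a,b)$. The function $s\mapsto D_i(s)\,\e^{-\Lambda_i(s,t)}$ is locally absolutely continuous on $(a,t]$, with a.e.\ derivative:
\[
\bigl(\bff_{i-1}(s)-\bff_i(s)+D_i(s)\ell_i(s)\bigr)\,\e^{-\Lambda_i(s,t)}=\bff_{i-1}(s)\,\e^{-\Lambda_i(s,t)}.
\]
It lies between $0$ and $D_i(s)$, so it tends to $0$ as $s\downarrow a$, also when $a=-\infty$. Therefore $\int_a^t\bff_{i-1}(s)\,\e^{-\Lambda_i(s,t)}\,ds=D_i(t)$. Multiplying by $\ell_i(t)$, we get for $t\in\Psi_i$:
\begin{equation}\label{eq:transport}
\int_\R\bff_{i-1}(s)\,k_i(s,t)\,ds=\bff_i(t).
\end{equation}
Outside $\Psi_i$ both sides vanish a.e., by \eqref{eq:cond}. So \eqref{eq:transport} holds for a.e.\ $t\in\R$.

The mass $m(s)=\int_\R k_i(s,t)\,dt$ equals $1-\e^{-\Lambda_i(s,b)}$ for $s\in(a,b)$ and $0$ for $s\notin\Psi_i$, so $m\leq1$. Integrating \eqref{eq:transport} gives $\int\bff_{i-1}\,m=1$. Hence $m(s)=1$, that is, $k_i(s,\cdot)$ is a probability density, for $\bF_{i-1}$-almost every $s$.

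Now draw $X_1$ with density $\bff_1$, and successively $X_i$ with conditional density $k_i(X_{i-1},\cdot)$ given $X_1,\ldots,X_{i-1}$. By induction and \eqref{eq:transport}, each step is a.s.\ well defined and $X_i$ has density $\bff_i$. The resulting vector is ordered and has density \eqref{eq:chain}.
\end{proof}

\section{Maximum entropy distribution of order statistics}\label{sec:main}

\begin{prop}\label{prop:identity}
Assume that $H(\bF_i)\in[-\infty,+\infty)$ for $1\leq i\leq d$. If $F\in\los(\bF)$ has a density $f$, then $f_\bF$ is a probability density, $H(F)$ is well defined in $[-\infty,+\infty)$, and:
\begin{equation}\label{eq:identity}
H(F)=d-1+\sum_{i=1}^dH(\bF_i)-\cj(\bF)-\KL(f\,\|\,f_\bF).
\end{equation}
\end{prop}

\begin{proof}
By Lemmas~\ref{lem:mean} and~\ref{lem:chain}, $f_\bF$ is a probability density. Let $X$ have cdf $F$. Almost surely $f(X)$ and the $\bff_i(X_i)$ are positive and finite and, by Lemma~\ref{lem:mean}, $X_{i-1}<X_i$ and $[X_{i-1},X_i]\subset\Psi_i$ for $2\leq i\leq d$. We may thus take logarithms in \eqref{eq:chain} at $x=X$, and obtain a.s.:
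\begin{multline}\label{eq:pointwise}
-\log f(X)=\sum_{i=2}^d\Lambda_i(X_{i-1},X_i)+\sum_{i=1}^d\bigl(-\log\bff_i(X_i)\bigr)\\
+\sum_{i=2}^d\log D_i(X_i)+\log\frac{f_\bF(X)}{f(X)}.
\end{multline}
The four terms on the right are upper integrable: the first by \eqref{eq:mean-one}, the second by assumption, the third because $D_i\leq1$, and the fourth by Section~\ref{sec:entropy}. Their expectations are $d-1$, $\sum_{i}H(\bF_i)$, $-\cj(\bF)$ and $-\KL(f\,\|\,f_\bF)$.
\end{proof}

\begin{theo}\label{theo:main}
Let $\bF$ satisfy \eqref{eq:order}, with $H(\bF_i)\in[-\infty,+\infty)$ for $1\leq i\leq d$.
\begin{enumerate}
\item[(a)] If some $H(\bF_i)$ equals $-\infty$, or if $\cj(\bF)=+\infty$, then $H(F)=-\infty$ for all $F\in\los(\bF)$.
\item[(b)] Otherwise, $f_\bF$ is the density of a cdf $F_\bF\in\los(\bF)$, which is the unique maximizer of $H$ on $\los(\bF)$, and:
\[
H(F_\bF)=d-1+\sum_{i=1}^dH(\bF_i)-\cj(\bF)>-\infty.
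\]
\end{enumerate}
\end{theo}

\begin{proof}
(a) If $F$ has no density, then $H(F)=-\infty$ by definition. If it has one, then $H(F)=-\infty$ by \eqref{eq:identity}.

(b) Each $\bF_i$ has a density since $H(\bF_i)>-\infty$. As $|\log D_i|=+\infty$ outside $\Psi_i$, the finiteness of $\cj(\bF)$ implies \eqref{eq:cond}. Lemma~\ref{lem:chain} provides $F_\bF$, and \eqref{eq:identity} with $f=f_\bF$ gives its entropy. Any other $F\in\los(\bF)$ either has no density, so that $H(F)=-\infty$, or has a density $f$, so that $H(F)=H(F_\bF)-\KL(f\,\|\,f_\bF)<H(F_\bF)$.
\end{proof}

The proof of the theorem is complete. The rest of the note consists of complements.

\begin{rem}\label{rem:infinite}
The value $H(\bF_i)=+\infty$ has to be excluded. Let $N$ be a positive integer-valued random variable such that $p_n=\P(N=n)$ satisfies $-\sum_n p_n\log p_n=+\infty$. Let $(U_1,U_2)$ be independent of $N$, with uniform marginals on $(0,1)$ and a bounded density $c$. The two ordered vectors
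\[
X=(2N+U_1,\ 2N+1+U_2)\quad\text{and}\quad Y=(U_1-N,\ U_2)
\]
have entropy $\E[-\log(p_N\,c(U_1,U_2))]=+\infty$. For the marginals of $X$, \eqref{eq:cover} gives $D_2(X_2)\leq p_N$, so $\cj(\bF)=+\infty$ and (a) fails. The marginals of $Y$ do not depend on $c$, have entropies $+\infty$ and $0$, and satisfy $\cj(\bF)=1$. So the uniqueness in (b) fails.

The other assertions of (b) remain true. Indeed, suppose that $\cj(\bF)<+\infty$ and that all the $H(\bF_i)$ lie in $(-\infty,+\infty]$, at least one being infinite. Then \eqref{eq:cond} holds and Lemma~\ref{lem:chain} provides $F_\bF$. For $f=f_\bF$, all terms of \eqref{eq:pointwise} have integrable negative parts, and $H(F_\bF)=+\infty$. Thus $F_\bF$ is a maximizer and the formula for its entropy holds.
\end{rem}

\begin{rem}\label{rem:relative}
For relative entropies no restriction is needed. Given probability densities $h_1,\ldots,h_d$ on $\R$, replace $-\int f\log f$ by $-\KL(f\,\|\,h_1\otimes\cdots\otimes h_d)$, and $-\int\bff_i\log\bff_i$ by $-\KL(\bff_i\,\|\,h_i)$. Add $\sum_i\log h_i(X_i)$ to both sides of \eqref{eq:pointwise}. The variables $\log(h_i(X_i)/\bff_i(X_i))$ are always upper integrable, so Proposition~\ref{prop:identity} and Theorem~\ref{theo:main} hold with the same proofs. For arbitrary absolutely continuous marginals, the choice $h_i=\bff_i$ gives the entropy of the copula of $F$, whose maximum is therefore $d-1-\cj(\bF)$.
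\end{rem}

We next recover Corollary~5.7 and Theorem~4.7 of \cite{BDDF}.

\begin{cor}\label{cor:product}
If $F\in\los(\bF)$ has a density $f(x)=\ind_{L^\bF}(x)\prod_{i=1}^d q_i(x_i)$, with $q_i$ measurable and non-negative, then $F=F_\bF$.
\end{cor}

For $u\in\R^d$, let $u^{OS}$ be its non-decreasing rearrangement. A copula is the cdf of a vector $U$ with uniform marginals on $[0,1]$. Its multidiagonal is the $d$-tuple $\delta=(\delta_1,\ldots,\delta_d)$ of the marginal cdf's of $U^{OS}$.

\begin{cor}\label{cor:copula}
Let $\delta$ be the multidiagonal of a copula. If $\cj(\delta)=+\infty$, then all copulas with multidiagonal $\delta$ have entropy $-\infty$. Otherwise exactly one of them has maximal entropy. Its density is $f_\delta(u^{OS})/d!$, and its entropy is the finite number $\log(d!)+H(F_\delta)$.
\end{cor}

\section{Proofs of the corollaries}\label{sec:proofs}

\subsection{Proof of Corollary~\ref{cor:product}}
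We use the inversion argument of the random truncation model, see \cite{W}. Let $X$ have density $f$, and fix $2\leq i\leq d$. Each factor of $f$ involves at most two consecutive coordinates. Hence $X$ is a Markov chain, and $(X_{i-1},X_i)$ has a density of the form $\alpha(s)\beta(t)\ind_{\{s<t,\ [s,t]\subset\Psi_i\}}$.

On a component $(a,b)$ of $\Psi_i$, set $A(t)=\int_a^t\alpha$ and $B(t)=\int_t^b\beta$. By \eqref{eq:cover}, we have $D_i=AB$ on $(a,b)$, so $A$ and $B$ are positive and finite there. We also have $\bff_i=A\beta$ a.e.\ on $(a,b)$, whence $\ell_i=\beta/B=-(\log B)'$. It follows that $k_i(s,t)=\beta(t)/B(s)$ for a.e.\ $a<s<t<b$. This is the conditional density of $X_i$ given $X_{i-1}=s$. As $X_{i-1}\in\Psi_i$ a.s., the density of $X$ is \eqref{eq:chain}. \qed

\subsection{Proof of Corollary~\ref{cor:copula}}
The average of the $\delta_i$ is the uniform cdf on $[0,1]$. So they have bounded densities supported in $[0,1]$, and finite entropies. Let $U$ have as cdf a copula $C$ with multidiagonal $\delta$ and density $c$. Then $U^{OS}$ has a cdf $F\in\los(\delta)$ with a density $f$, and a uniform random permutation of its coordinates has density $\bar c(u)=f(u^{OS})/d!$. Writing $-\log c=-\log\bar c+\log(\bar c/c)$ at $U$ and taking expectations gives:
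\[
H(C)=\log(d!)+H(F)-\KL(c\,\|\,\bar c).
\]
By Theorem~\ref{theo:main}, this is $-\infty$ if $\cj(\delta)=+\infty$. Otherwise it is at most $\log(d!)+H(F_\delta)$, with equality exactly when $c(u)=f_\delta(u^{OS})/d!$ a.e. This last function is the density of a uniform random permutation of a vector with cdf $F_\delta$. Each of its marginal cdf's is the average of the $\delta_i$, so it defines a copula with multidiagonal $\delta$. \qed

\section{Overview of the notations}\label{sec:overview}

\begin{itemize}
\item[-] $\los(\bF)$: the cdf's of ordered vectors whose marginals are $\bF$.
\item[-] $D_i$, $\Psi_i$: the gap $\bF_{i-1}-\bF_i$ and the set where it is positive.
\item[-] $\ell_i$, $\Lambda_i$, $k_i$: the hazard rate, cumulative hazard and transition density from $X_{i-1}$ to $X_i$.
\item[-] $f_\bF$, $F_\bF$: the density \eqref{eq:chain} of the Markov chain and its cdf.
\item[-] $H$, $\KL$: the differential entropy and the Kullback--Leibler divergence.
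\item[-] $\cj(\bF)$: the sum of the integrals $\int|\log D_i|\,d\bF_i$ for $2\leq i\leq d$.
\end{itemize}

\end{document}
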